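# Exact conditions for strong consistency of the k-nearest neighbors rule for functional data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the large deviations of the error of the $k$-nearest neighbors classifier in a separable metric space, from above and from below, by a single capacity of the feature distribution. Under a Besicovitch-type condition, the usual assumption $k/\log n\to\infty$ for strong consistency is then replaced by a series test. This test is also necessary, for each feature distribution without distance ties and each sequence $k$. For Gaussian data in any separable Banach space, no growth rate has to be imposed on $k$. Without ties, the deviations are exponentially small in $n$ for all regression functions exactly when balls of given mass differentiate $L\log L$ in measure.

**2020 Mathematics Subject Classification.** 62H30, 62G20, 60F10, 60F15.

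## 1. Introduction

Consider a random pair $(X,Y)$, where the feature $X$ lies in a separable metric space $(\mathscr F,\rho)$ and the label $Y$ is $0$ or $1$. Write $\mu$ for the law of $X$ and $\eta(x)=\mathbb E(Y\mid X=x)$. Let $L^*$ be the error probability of the Bayes classifier $g^*=\mathbb 1_{\{\eta>1/2\}}$, and let $D_n$ consist of the first $n$ terms of a sequence of independent copies $(X_i,Y_i)$ of $(X,Y)$.

We denote by $\eta_{n,k}(x)$ the mean label of the $k$ points of $D_n$ closest to $x$. Among equidistant points, smaller indices come first. For integers $k=k_n\le n$ with
$$k\to\infty,\qquad k/n\to0,\tag{1}$$
put $\eta_n=\eta_{n,k_n}$. The $k$-nearest neighbors ($k$-NN) classifier is $g_n=\mathbb 1_{\{\eta_n>1/2\}}$. Its error $L_n=\mathbb P(g_n(X)\ne Y\mid D_n)$ satisfies [8, Theorem 2.2]
$$L_n-L^*=\int|2\eta-1|\,\mathbb 1_{\{g_n\ne g^*\}}\,d\mu\le2\int|\eta_n-\eta|\,d\mu.\tag{2}$$
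The classifier is *consistent* if $\mathbb EL_n\to L^*$, and *strongly consistent* if $L_n\to L^*$ almost surely. We call $\mu$ *tie-free* if, for $\mu$-almost every $x$, the law of $\rho(x,X)$ has no atom. The closed ball with center $x$ and radius $r$ is $B_{x,r}$.

In $\mathbb R^d$, condition (1) gives consistency [15]. When $X$ has a density, it also gives $\mathbb P(L_n-L^*>\epsilon)\le e^{-cn}$ for large $n$ [8, Theorem 11.1]; see [7] for ties. In a general space, Cérou and Guyader [3] obtained consistency from the Besicovitch condition
$$\lim_{r\to0}\frac1{\mu(B_{x,r})}\int_{B_{x,r}}\eta\,d\mu=\eta(x)\quad\text{for $\mu$-almost every }x.\tag{3}$$
Chaudhuri and Dasgupta [4] obtained deviation bounds of the form $e^{-ck}$, and hence strong consistency when $k/\log n\to\infty$.

Younso [16], whose note is our starting point, states consistency, and strong consistency for $k/\log n\to\infty$, assuming only convergence in measure in (3). This was also the original formulation in [3]. Pestov [14] has since shown that this weaker assumption does not imply consistency, so these statements must be read with (3).

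Kumari and Pestov [12] dispense with $k/\log n\to\infty$ for tie-free laws on complete spaces of $\sigma$-finite Nagata dimension, a class that excludes infinite-dimensional Hilbert space. Györfi, Pestov, Walk and Weiss [10] give conditions on $\mu$ for convergence of the expected squared error with unbounded responses.

Here we determine, for each $\mu$, the quantity $m_n(\epsilon)$ that takes the place of $k$ in the deviation bound. Its order lies between $k$ and $n$, and it governs both an upper and a lower bound (Theorem 4). It has three consequences.

* A series test is sufficient for strong consistency. It is also necessary for each tie-free $\mu$ and each sequence $(k_n)$ (Theorem 5).
* Condition (1) is the only requirement on $k$ for a large class of random curves (Corollary 6) and for all Gaussian data (Theorem 9). In the Gaussian case we find the optimal general bound.
* We characterize the tie-free laws for which the Euclidean bound $e^{-cn}$ remains true (Theorem 10).

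Our hypothesis on $\eta$ uses balls of given mass, with spheres split by an auxiliary mark as in [4]. Let $\nu$ be the product of $\mu$ and Lebesgue measure on $[0,1]$. For $(y,z)\in\mathscr F\times[0,1]$, put
$$u_x(y,z)=\mu\{\rho(x,\cdot)<\rho(x,y)\}+z\,\mu\{\rho(x,\cdot)=\rho(x,y)\}.$$
This is the randomized probability transform of $\rho(x,X)$, so it is uniform on $[0,1]$ under $\nu$. Thus $V_{x,p}=\{u_x\le p\}$ has mass $p$. Set
$$T_pf(x)=\frac1p\int_{V_{x,p}}f\,d\nu,$$
where functions on $\mathscr F$ are regarded as independent of $z$. For tie-free $\mu$, this is the mean of $f$ over the ball of mass $p$ about $x$. We shall assume
$$\lim_{p\to0}\int|T_p\eta-\eta|\,d\mu=0.\tag{4}$$
Condition (4) follows from (3), and in particular from continuity of $\eta$.

## 2. Main results

We begin with a representation of the sample and two lemmas.

Give $n$ independent copies of $(X,Y)$ independent uniform marks $Z_i$, and list them by increasing mark. The list has the law of $D_n$. So, to compute a probability involving only $D_n$, we may work with i.i.d. pairs $(W_i,Y_i)$, where $W_i=(X_i,Z_i)$ has law $\nu$. Ties are then broken by marks, and $D_l$, for $l\le n$, consists of the $l$ observations with the smallest marks.

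We also record that
$$\mu(B_{x,r})>p\ \Rightarrow\ V_{x,p}\subset B_{x,r}\times[0,1],\qquad \mu(B_{x,r})\le p\ \Rightarrow\ B_{x,r}\times[0,1]\subset V_{x,p}.\tag{5}$$

**Lemma 1.**

(a) *Condition (3) implies (4).*

(b) *If $\hat\eta$ is the $k$-NN estimate computed from a marked sample, then for all $x$ and $p$,*
$$\Big|\hat\eta(x)-\frac1k\sum_iY_i\mathbb 1_{\{W_i\in V_{x,p}\}}\Big|\le\Big|1-\frac1k\sum_i\mathbb 1_{\{W_i\in V_{x,p}\}}\Big|.$$

(c) *Suppose that this sample consists of $l$ independent draws from a law $Q$ that is absolutely continuous with respect to the law of $(W_1,Y_1)$. If $Q(W\in V_{x,s})=k/l$, then*
$$\mathbb E\,\big|\hat\eta(x)-Q(Y=1\mid W\in V_{x,s})\big|\le2/\sqrt k.$$

The comparison in (b) comes from the proof of [8, Theorem 11.1]. It is also the basis of [16].

**Proof.** (a) Let $x$ belong to the support of $\mu$, which has full measure. Then $r=\inf\{r'\ge0:\mu(B_{x,r'})\ge p\}$ tends to $0$ with $p$. Up to a null set, $V_{x,p}$ consists of the open ball of radius $r$ with all marks, together with the sphere with marks in some interval $[0,z_0]$. Hence $T_p\eta(x)$ is a convex combination of the means of $\eta$ over the closed ball and the open ball. The second mean is a limit of means over smaller closed balls. If $r=0$, then $x$ is an atom and $T_p\eta(x)=\eta(x)$. So (3) gives $T_p\eta\to\eta$ almost everywhere, and (4) follows by bounded convergence.

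(b) Order the sample by distance to $x$, and then by mark. The function $u_x$ is nondecreasing for this order. The $k$ neighbors and the points of $V_{x,p}$ therefore form two initial segments. Their label sums differ by at most the difference of their sizes.

(c) Apply (b) with $p=s$. The two normalized sums have means $Q(Y=1\mid W\in V_{x,s})$ and $1$, and each has variance at most $1/k$. □

For $s,t\ge0$, let $\varphi(t)=(1+t)\log(1+t)-t$ and $\psi(s)=e^s-1-s$. Young's inequality states that $st\le\varphi(t)+\psi(s)$, with equality when $t=e^s-1$. Also, $\psi(s)\le s^2$ for $s\le1$. For $0<p,\epsilon\le1$, define the capacity
$$I(p,\epsilon)=\inf\Big\{\int\varphi(f)\,d\nu:\ f\ge0,\ \int\min(T_pf,1)\,d\mu\ge\epsilon\Big\}.$$
It measures the entropy cost of adding enough observations to disturb a fixed share of the neighborhoods. For $0<\epsilon\le1/2$, put
$$m_n(\epsilon)=n\,I\big((1-\epsilon)k/n,\ \epsilon\big).$$
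This quantity does not depend on $\eta$.

The choice $f\equiv\epsilon$ gives $I(p,\epsilon)\le\varphi(\epsilon)$. Any competitor $f$ has $T_pf(x)\ge\epsilon$ for some $x$, so Jensen's inequality on $V_{x,p}$ gives $I(p,\epsilon)\ge p\,\varphi(\epsilon)$. Consequently,
$$k\,\varphi(\epsilon)/2\le m_n(\epsilon)\le n\,\varphi(\epsilon)\le n/8.\tag{6}$$

Fix $p$. For a measurable weight $\theta:\mathscr F\to[0,1]$ and $\lambda>0$, let
$$h_\theta(w)=\frac1p\int\theta(x)\mathbb 1_{\{w\in V_{x,p}\}}\,\mu(dx),\qquad \mathcal D_\lambda(\theta)=\int(1-\theta)\,d\mu+\frac1\lambda\int\psi(\lambda h_\theta)\,d\nu.$$
By Fubini's theorem, $\int\theta\,T_pf\,d\mu=\int fh_\theta\,d\nu$. In particular $\int h_\theta\,d\nu\le1$.

**Lemma 2.**

(a) *For all $\lambda$ and $\theta$, we have $I(p,\epsilon)\ge\lambda(\epsilon-\mathcal D_\lambda(\theta))$.*

(b) *For $\lambda=I(p,\epsilon)$, there is a weight $\theta$ with $\mathcal D_\lambda(\theta)\le\epsilon$.*

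For $\theta\equiv1$, the function $h_\theta$ is the fixed-mass density of [10], which in $\mathbb R^d$ is bounded by Stone's cone argument. Lemma 2 replaces that geometric bound. Discarding a small set by duality is in the spirit of the Nikishin–Maurey factorization theorems.

**Proof.** (a) Let $f$ be a competitor. Integrating $\min(T_pf,1)\le1-\theta+\theta T_pf$ and using Young's inequality gives $\epsilon\le\mathcal D_\lambda(\theta)+\lambda^{-1}\int\varphi(f)\,d\nu$.

(b) The weights form a closed bounded convex subset of $L^2(\mu)$. On this set $\mathcal D_\lambda$ is convex. It is also continuous, because $0\le h_\theta\le1/p$ and $\|h_\theta-h_{\theta'}\|_\infty\le\|\theta-\theta'\|_1/p$. Hence it has a minimizer $\theta$.

Put $f=e^{\lambda h_\theta}-1$. Differentiating along the segment from $\theta$ to another weight $\theta'$ gives $\int(\theta'-\theta)(T_pf-1)\,d\mu\ge0$. With $\theta'=\mathbb 1_{\{T_pf<1\}}$ this reads
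$$\int(1-\theta+\theta T_pf)\,d\mu\le\int\min(T_pf,1)\,d\mu.$$
The equality case of Young's inequality now yields
$$\mathcal D_\lambda(\theta)\le\int\min(T_pf,1)\,d\mu-\frac1\lambda\int\varphi(f)\,d\nu.$$
If the first integral is less than $\epsilon$, we are done. Otherwise $\int\varphi(f)\,d\nu\ge\lambda$, and the right side is at most $0$. □

### 2.1. Consistency of the classifier and deviation bounds

The first theorem is elementary. It explains the choice of hypothesis (4).

**Theorem 3.** *Under (1) and (4), the $k$-NN classifier is consistent. Moreover, (4) holds if and only if $\mathbb E\int|\eta_n-\eta|\,d\mu\to0$ for every sequence satisfying (1).*

**Proof.** Lemma 1(c) gives
$$\mathbb E\int|\eta_n-T_{k/n}\eta|\,d\mu\le2/\sqrt k.\tag{7}$$
With (2), this proves everything except the necessity of (4). For that, take $k=\lceil\sqrt n\rceil$. Then (7) gives (4) along $p_n=k_n/n$. The full limit follows because $p_{n+1}/p_n\to1$ and
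$$|T_p\eta-T_{p'}\eta|\le1-p/p'\qquad(p\le p').\tag{8}$$
□

The next theorem holds for every $\mu$, with or without ties.

**Theorem 4.** *Let $0<\epsilon\le1/2$, $1\le k\le n/8$, $q=(1-\epsilon)k/n$ and $m=nI(q,\epsilon)$.*

(a) *For every $\eta$,*
$$\mathbb P\Big(\max_{(1-\epsilon)n\le l\le n}\int|\eta_{l,k}-T_q\eta|\,d\mu>23\epsilon+\frac4{\sqrt k}\Big)\le4e^{-\epsilon m}.$$
*In particular, under (1) and (4), for all large $n$,*
$$\mathbb P(L_n-L^*>48\epsilon)\le4e^{-\epsilon m_n(\epsilon)}.\tag{9}$$

(b) *Let $0<t\le1$, $\delta=t\epsilon/256$ and $\eta\equiv1/2-\delta$. If $k$ exceeds a constant depending only on $t$ and $\epsilon$, then*
$$\mathbb P(L_n-L^*\ge\delta\epsilon/2)\ge\tfrac14e^{-2tm}.$$

The regression function in (b) is constant. Smoothness of $\eta$ therefore cannot improve the order of the exponent.

**Proof of (a).** Take $\lambda=I(q,\epsilon)=m/n$ and the weight $\theta$ of Lemma 2(b) for $p=q$. For a measurable function $a$ with values in $[0,1]$, put
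$$S(x)=\frac1k\sum_{i=1}^na(W_i,Y_i)\mathbb 1_{\{W_i\in V_{x,q}\}},\qquad J=\int\theta\,|S-\mathbb ES|\,d\mu.$$
Since $\operatorname{var}S(x)\le1/k$, we have $\mathbb EJ\le1/\sqrt k$.

We use the martingale method of Yurinskii [17]. Let $J^{(i)}$ be the value of $J$ when $(W_i,Y_i)$ is replaced by an independent copy $(W_i',Y_i')$. Since $q/k\le1/n$,
$$|J-J^{(i)}|\le\big(h_\theta(W_i)+h_\theta(W_i')\big)/n.$$
Let $\mathcal G_i$ be generated by the first $i$ pairs. The martingale differences of $J$ are $d_i=\mathbb E(J-J^{(i)}\mid\mathcal G_i)$. Given $\mathcal G_{i-1}$, the variable $J-J^{(i)}$ is symmetric. Jensen's inequality, the convexity of $\cosh$, and the bound $\cosh s\le1+\psi(s)$ give
$$\mathbb E(e^{md_i/2}\mid\mathcal G_{i-1})\le\mathbb E\Big(\cosh\frac{m(J-J^{(i)})}2\,\Big|\,\mathcal G_{i-1}\Big)\le\int\cosh(\lambda h_\theta)\,d\nu\le1+\lambda\epsilon.$$
Thus $\mathbb Ee^{m(J-\mathbb EJ)/2}\le e^{\epsilon m}$, and
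$$\mathbb P\big(J>4\epsilon+1/\sqrt k\big)\le e^{-\epsilon m}.\tag{10}$$

Let $S_1,S_2,S_3$ correspond to $a=Y$, $a=1$ and $a=\mathbb 1_{\{Z>1-2\epsilon\}}$. Then
$$\mathbb ES_1=(1-\epsilon)T_q\eta,\qquad\mathbb ES_2=1-\epsilon,\qquad\mathbb ES_3\le2\epsilon.$$
The last bound holds because each section $\{z:(y,z)\in V_{x,q}\}$ is an initial interval of $[0,1]$.

By Chernoff's bound and (6), at least $\epsilon n$ marks exceed $1-2\epsilon$, except with probability at most $e^{-\epsilon n/4}\le e^{-\epsilon m}$. On that event, for $l\ge(1-\epsilon)n$, every observation missing from $D_l$ has such a mark. Restricting $S_1$ or $S_2$ to $D_l$ then changes it by at most $S_3$. Lemma 1(b) gives, for all these $l$,
$$\begin{aligned}|\eta_{l,k}-T_q\eta|&\le|S_1-T_q\eta|+|S_2-1|+2S_3\\&\le6\epsilon+|S_1-\mathbb ES_1|+|S_2-\mathbb ES_2|+2|S_3-\mathbb ES_3|.\end{aligned}$$
Integrate against $\theta\,d\mu$ and apply (10) three times. The integral of the left side against $(1-\theta)\,d\mu$ is at most $\epsilon$. This proves the first inequality, and (9) follows from (2).

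**Proof of (b).** We prove slightly more, for later use. Consider a marked sample of size $l$, where $n/2\le l\le n$. Call $x$ *reversed* if its $k$-NN estimate is at least $1/2+\delta/2$ and $V_{x,8k/n}$ contains at least $k$ observations. Let $E$ be the event that the reversed points have $\mu$-measure at least $\epsilon/4$. We claim that
$$\mathbb P(E)\ge\tfrac14e^{-2tm}.\tag{11}$$
By (2), the case $l=n$ gives (b).

Choose a competitor $f$ for $I(q,\epsilon)$ with $\int\varphi(f)\,d\nu\le\min(2I(q,\epsilon),\varphi(\epsilon))$. By Jensen's inequality, $\int f\,d\nu\le\epsilon$. The set $A=\{T_qf\ge\epsilon/2\}$ has measure at least $\epsilon/2$.

Let $P$ be the law of $(W,Y)$ and $b=1/2-\delta$. Put
$$v=tf(W)Y,\qquad\alpha=\mathbb E_Pv\le1,\qquad dQ=\frac{1+v}{1+\alpha}\,dP.$$
The relative entropy of $Q$ satisfies
$$\mathrm{KL}(Q|P)=\frac{\mathbb E_P\varphi(v)-\varphi(\alpha)}{1+\alpha}\le bt\int\varphi(f)\,d\nu\le\frac{tm}n.$$

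Let $p=k/l$, so that $p/4\le q\le(1-\epsilon)p$. Fix $x\in A$. By continuity there is an $s$ with $Q(W\in V_{x,s})=p$, that is,
$$(1+\alpha)p=s+tb\int_{V_{x,s}}f\,d\nu.$$
With $\sigma=s/((1+\alpha)p)$, we have $Q(Y=0\mid W\in V_{x,s})=(1-b)\sigma$. If $s\le q$, then $\sigma\le1-\epsilon$. If $s>q$, then
$$1-\sigma\ge\frac{tb\,q\epsilon/2}{(1+\alpha)p}\ge\frac{t\epsilon}{64}.$$
In both cases $\sigma\le1-4\delta$, and so $Q(Y=1\mid W\in V_{x,s})\ge1/2+\delta$.

Now draw the sample from $Q$. By Lemma 1(c), the estimate at $x$ is less than $1/2+\delta/2$ with probability at most $4/(\delta\sqrt k)$. The number of observations in $V_{x,8k/n}$ is binomial with mean at least $2k$. By Chebyshev's inequality, it is less than $k$ with probability at most $2/k$. Integrating over $A$ and using Markov's inequality, we obtain $Q^{\otimes l}(E)\ge1/2$ once $k$ is large in terms of $t$ and $\epsilon$.

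Finally, the data processing inequality gives
$$Q^{\otimes l}(E)\log\frac1{\mathbb P(E)}\le l\,\mathrm{KL}(Q|P)+\log2\le tm+\log2.$$
This proves (11). □

### 2.2. Strong consistency of the classifier

Put $M_j(\epsilon)=\min\{m_n(\epsilon):2^j\le n<2^{j+1}\}$, and consider the condition
$$\sum_{j}e^{-cM_j(\epsilon)}<\infty\quad\text{for all }c>0\text{ and }0<\epsilon\le1/2.\tag{12}$$

**Theorem 5.** *Fix $\mu$ and a sequence $(k_n)$ satisfying (1).*

(a) *If (12) holds, then for every $\eta$ satisfying (4), $\int|\eta_n-\eta|\,d\mu\to0$ almost surely and the $k$-NN classifier is strongly consistent.*

(b) *If $\mu$ is tie-free and (12) fails, there is a constant $\eta$ for which the classifier is not strongly consistent.*

No monotonicity or regularity of $(k_n)$ is assumed. Geometric blocks of sample sizes were used by Devroye [6] for pointwise convergence in $\mathbb R^d$. Part (b) is related to the Borel–Cantelli counterexample of [12], which concerns a point mass with random tie-breaking.

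**Proof of (a).** Fix $\epsilon$, and cover $[2^j,2^{j+1})$ by $\lceil1/\epsilon\rceil$ subintervals of length at most $\epsilon2^j$. Take one of them and a value $\kappa$ that the sequence $(k_l)$ assumes on it. Let $n$ be the largest index in the subinterval with $k_n=\kappa$. Every other such index $l$ satisfies $(1-\epsilon)n\le l\le n$, so one application of Theorem 4(a) covers them all.

For large $j$, conditions (1) and (4) give $4/\sqrt\kappa+\int|T_q\eta-\eta|\,d\mu\le\epsilon$ for all these choices. By (6), $m_n(\epsilon)\ge M_j(\epsilon)/2+\kappa\varphi(\epsilon)/4$. Therefore
$$\mathbb P\Big(\max_{2^j\le l<2^{j+1}}\int|\eta_l-\eta|\,d\mu>24\epsilon\Big)\le4\lceil1/\epsilon\rceil\,e^{-\epsilon M_j(\epsilon)/2}\sum_{\kappa\ge1}e^{-\epsilon\varphi(\epsilon)\kappa/4}.$$
The right side is summable in $j$ by (12). The Borel–Cantelli lemma and (2) complete the proof.

**Proof of (b).** Since $\mu$ is tie-free, the marks play no role. Choose $\epsilon$ and $t\in(0,1]$ with $\sum_je^{-2tM_j(\epsilon)}=\infty$. Take $\delta$ and $\eta$ as in Theorem 4(b), and let $n_j$ attain the minimum defining $M_j(\epsilon)$.

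Fix an integer $R\ge2$ with $2^{8-R}\le\delta\epsilon/2$. The series diverges along some residue class modulo $R$. From now on, $j$ is large and belongs to this class.

At stage $j$, write $n=n_j$ and $k=k_{n_j}$. Call the first $n_{j-R}$ observations *old* and the other observations of $D_n$ *new*. There are at most $2^{1-R}n\le n/2$ old observations. Let $E_j$ be the event in (11) for the new observations. These events are independent and $\sum_j\mathbb P(E_j)=\infty$. Hence almost surely infinitely many of them occur.

Let $N_j(x)$ be the number of old observations in $V_{x,8k/n}$, so that $\mathbb EN_j(x)\le2^{4-R}k$. Define
$$F_j=\big\{\mu\{x:N_j(x)\ge\delta k/2\}\le\epsilon/8\big\}.$$
Two applications of Markov's inequality give $\mathbb P(F_j)\ge1-2^{8-R}/(\delta\epsilon)\ge1/2$.

Suppose that $x$ is reversed for the new observations and that $N_j(x)<\delta k/2$. Its $k$ neighbors in $D_n$ lie in $V_{x,8k/n}$. Thus fewer than $\delta k/2$ of its new neighbors are displaced by old ones, and $\eta_n(x)>1/2$. By (2), it follows that $L_{n_j}-L^*\ge\delta\epsilon/4$ on $E_j\cap F_j$.

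The event $F_j$ is independent of the family $(E_i)_{i\ge j}$. Decomposing according to the last $j\in[j_0,j_1]$ for which $E_j$ occurs, we get
$$\mathbb P\Big(\bigcup_{j_0\le j\le j_1}E_j\cap F_j\Big)\ge\frac12\,\mathbb P\Big(\bigcup_{j_0\le j\le j_1}E_j\Big).$$
Let $j_1\to\infty$ and then $j_0\to\infty$. With probability at least $1/2$, we have $L_n-L^*\ge\delta\epsilon/4$ infinitely often. □

Condition (12) holds whenever $m_n(\epsilon)/\log\log n\to\infty$ for all $\epsilon$. This is often easy to check. Let $N(K,r)$ be the least number of balls of radius $r$ that cover $K$.

**Corollary 6.** *Under (1) and (4), the $k$-NN classifier is strongly consistent in each of the following cases.*

(a) *$k/\log\log n\to\infty$.*

(b) *There is a Lipschitz function $\Lambda:\mathscr F\to\mathbb R$ such that $\Lambda(X)$ has a density, and there are Borel sets $K$, of measure arbitrarily close to $1$, such that $N(K,r)\le\exp\exp(C_K/r)$ for small $r$.*

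The order $\log\log n$ is the one found in [6] for pointwise convergence in $\mathbb R^d$. Case (b) asks nothing of $k$ beyond (1). It covers every process on $[0,1]$ with Hölder paths, in the uniform norm or an $L^s$ norm, as soon as one continuous linear functional of the path has a density. Indeed, balls of $\alpha$-Hölder functions satisfy $\log N(K,r)=O(r^{-1/\alpha})$.

**Proof.** Case (a) follows from (6).

For (b), we may suppose that $\Lambda$ is $1$-Lipschitz. Let $\pi$ be the density of $\Lambda(X)$, and put $\tau=\epsilon/8$. Choose $K$ and $b$ with $\mu(K^c)\le\tau$ and $\mu\{\pi\circ\Lambda>b\}\le\tau$.

For small $p$, cover $K$ by at most $\exp\sqrt{\log(1/p)}$ balls of radius $r=2C_K/\log\log(1/p)$. Those of mass at most $p$ have total mass at most $\tau$. Remove them from $K\cap\{\pi\circ\Lambda\le b\}$, and let $\theta$ be the indicator of what remains.

If $\theta(x)=1$, then $\mu(B_{x,2r})>p$. So (5) gives
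$$h_\theta(y,z)\le p^{-1}\mu\{x:\pi(\Lambda(x))\le b,\ |\Lambda(x)-\Lambda(y)|\le2r\}\le4br/p.$$
For $\lambda=\tau p/(4br)$ we obtain $\psi(\lambda h_\theta)\le\tau\lambda h_\theta$, and hence $\mathcal D_\lambda(\theta)\le4\tau=\epsilon/2$. By Lemma 2(a), $I(p,\epsilon)\ge c\,p\log\log(1/p)$, with $c>0$ independent of $p$.

Thus $m_n(\epsilon)\ge(c/2)\,k\log\log(n/k)$ for large $n$. Treating $k\le\sqrt n$ and $k>\sqrt n$ separately, we find that $m_n(\epsilon)/\log\log n\to\infty$. □

**Example 7.** Condition (12) is a real restriction. Suppose that (1) holds and $k=o(\log\log n)$. Let $\mu$ be Lebesgue measure on $[0,1)$. At level $s$, divide $[0,1)$ into $K_s$ equal half-open intervals, where $K_0=1$ and $K_{s+1}/K_s\ge4$ is an integer. For $x\ne y$, let $s$ be the last level at which they share an interval $[a,a+1/K_s)$, and put
$$\rho(x,y)=4^{-s}\big(2+K_s(x-a)+K_s(y-a)\big).$$
The triangle inequality is clear when all three pairs have the same level. Otherwise one pair $x,z$ has a level $s'$ greater than the common level $s$ of the other two pairs, and
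$$|\rho(x,y)-\rho(z,y)|\le4^{-s}K_s/K_{s'}\le4^{-s'}\le\rho(x,z)\le\rho(x,y).$$
So $\rho$ is a separable metric, and $\mu$ is tie-free.

If $2/K_{s+1}\le p\le1/K_s$, the ball of mass $p$ about $x$ contains the leftmost part, of length $p/2$, of the level $s$ interval of $x$. Taking $f=2$ on these parts and $f=0$ elsewhere gives $I(p,1/2)\le K_sp$.

For fixed $K_s$, the series $\sum_j\exp(-K_sk_{2^j})$ diverges. Choose $K_{s+1}$ so large that its terms with $k_{2^j}/2^{j+1}\in[2/K_{s+1},1/K_s]$ sum to at least $1$. These sets of indices are disjoint for different $s$. Hence $\sum_je^{-M_j(1/2)}=\infty$.

### 2.3. Strong consistency for Gaussian data

For Gaussian data, no assumption on covering numbers is needed. Let $\gamma$ be a centered Gaussian measure on a separable Banach space, with Cameron–Martin space $\mathcal H$. Call a real Borel function $G$ *$\mathcal H$-Lipschitz* if $|G(y+e)-G(y)|\le|e|_{\mathcal H}$ for all $y$ and all $e\in\mathcal H$. Let $\Phi$ be the standard normal distribution function. We use three known facts.

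* Gaussian measures are log-concave, and an $\mathcal H$-Lipschitz function is square integrable with variance at most $1$ [1].
* If $0<\gamma(B)<1$ and $e\in\mathcal H$, then $|\Phi^{-1}(\gamma(B+e))-\Phi^{-1}(\gamma(B))|\le|e|_{\mathcal H}$ [11].
* Let $\gamma_d$ be the standard Gaussian measure on $\mathbb R^d$, and let $v$ be a log-concave probability density with respect to $\gamma_d$. Then $v\gamma_d$ is the image of $\gamma_d$ under a $1$-Lipschitz gradient of a convex function [2].

**Lemma 8.** *If $G$ is $\mathcal H$-Lipschitz and $K$ is a symmetric convex Borel set with $\gamma(K)>0$, then*
$$\int G\,d\gamma-\sup_KG\le\sqrt{\log(1/\gamma(K))}.$$

Ordinary Gaussian concentration has an extra factor $\sqrt2$, which would not suffice below. The proof combines the transport computation of [5] with the Poincaré inequality, an idea found in [9]. See [13] for closely related bounds.

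**Proof.** Write a vector with law $\gamma$ as $\sum_i\xi_ie_i$, where $(e_i)$ is an orthonormal basis of $\mathcal H$ and the $\xi_i$ are independent standard normal variables. Let $v$ and $G_d$ be the conditional expectations of $\mathbb 1_K/\gamma(K)$ and of $G$ given $\xi=(\xi_1,\dots,\xi_d)$. Then $v$ is even, log-concave and at most $1/\gamma(K)$, and $G_d$ is $1$-Lipschitz.

Write the transport map from $\gamma_d$ to $v\gamma_d$ as $\xi\mapsto\xi+\Delta(\xi)$. Almost everywhere, $\nabla\Delta$ is symmetric with eigenvalues in $(-1,0]$, and the change of variables formula reads
$$\log v(\xi+\Delta)=\xi\cdot\Delta+\tfrac12|\Delta|^2-\log\det(\mathrm{Id}+\nabla\Delta).$$
Integration by parts gives $\mathbb E\,\xi\cdot\Delta=\mathbb E\operatorname{tr}\nabla\Delta$. Also, $s-\log(1+s)\ge s^2/2$ on $(-1,0]$. Hence
$$\log\frac1{\gamma(K)}\ge\tfrac12\mathbb E|\Delta|^2+\tfrac12\mathbb E\|\nabla\Delta\|_{HS}^2\ge\mathbb E|\Delta|^2.$$
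The last step is the Gaussian Poincaré inequality, since $\mathbb E\Delta=0$ because $v$ is even. Consequently,
$$\int G\,d\gamma-\int G_d\,v\,d\gamma_d\le\mathbb E|\Delta|\le\sqrt{\log(1/\gamma(K))}.$$
As $d$ increases to $\dim\mathcal H$, the second integral tends to the mean of $G$ over $K$, by martingale convergence. □

**Theorem 9.**

(a) *Let $\gamma$ be a Gaussian measure, other than a point mass, on a separable Banach space $\mathscr F$. Suppose that $d\mu=w\,d\gamma$ with $\int(w^4+w^{-3})\,d\gamma<\infty$. Under (1) and (4), for all $\epsilon>0$ and $A>0$,*
$$\mathbb P(L_n-L^*>\epsilon)\le(k/n)^{Ak}\quad\text{for all large }n.$$
*In particular, the $k$-NN classifier is strongly consistent.*

(b) *For every sequence satisfying (1) and every sequence $A_n\to\infty$, there are a Gaussian measure $\mu$ on $\ell^2$ and a constant $\eta$ such that*
$$\mathbb P(L_n-L^*\ge2^{-11})\ge(k/n)^{A_nk}\quad\text{for infinitely many }n.$$

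Nothing is assumed about the norm or the covariance. The density $w$ allows, for example, two Gaussian classes that differ by a Cameron–Martin shift. By Girsanov's theorem, it also allows Brownian motion with a bounded adapted drift.

**Proof of (a).** We show that
$$\frac{I(p,\epsilon)}{p\,\ell}\to\infty\quad\text{as }p\to0,\qquad\text{where }\ell=\log(1/p).\tag{13}$$
The stated bound then follows from (9). It is summable, since (1) implies $(k/n)^k\le n^{-2}$ for large $n$.

After translating and passing to the support, we may assume that $\gamma$ is centered and has full support. By Hölder's inequality, there is a constant $C$ such that, for all Borel sets $B$,
$$\mu(B)\le C\gamma(B)^{3/4},\qquad\gamma(B)\le C\mu(B)^{3/4}.\tag{14}$$

For $r>0$, the function $G_r(y)=-\Phi^{-1}(\gamma(B_{y,r}))$ is finite and $\mathcal H$-Lipschitz. By log-concavity, its sublevel sets are convex, and they are symmetric. The function $r\mapsto\gamma(B_{y,r})$ is positive and log-concave, and hence continuous. Therefore $\int G_r\,d\gamma$ decreases continuously from $+\infty$ to $-\infty$ as $r$ runs through $(0,\infty)$.

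For small $p$, choose $a$ and $r$ such that
$$\Phi(-a)=Cp^{3/4},\qquad\int G_r\,d\gamma=a-\sqrt a.$$
As $p\to0$, we have $a^2\sim3\ell/2$ and $r\to0$. Some continuous linear functional has a nondegenerate normal law under $\gamma$, so $\sup_y\gamma(B_{y,r})=O(r)$. By (14), $\beta:=\sup_y\mu(B_{y,r})\to0$.

Let $\theta=\mathbb 1_{\{G_r<a\}}$. Chebyshev's inequality gives $\gamma\{G_r\ge a\}\le1/a$, so $\int(1-\theta)\,d\mu\to0$. If $\theta(x)=1$, then (14) gives $\mu(B_{x,r})>p$. By (5),
$$p\,h_\theta(y,z)\le\mu(B_{y,r})\le\beta.$$

Let $K=\{G_r\le a/20\}$. Lemma 8 gives $\gamma(K)\le\exp\big(-(19a/20-\sqrt a)^2\big)$. For $y\notin K$, we have $\gamma(B_{y,r})\le e^{-a^2/800}$. Since $\frac98(\frac{19}{20})^2>1.01$ and $\frac98\cdot\frac1{800}>0.001$, it follows from (14) that for small $p$,
$$\mu(K)\le p^{1.01},\qquad\mu(B_{y,r})\le p^{0.001}\quad(y\notin K).$$

Fix $A>0$ and put $\lambda=Ap\ell$. Outside $K$, we have $\lambda h_\theta\le A\ell p^{0.001}\le1$ for small $p$. On $K$, we have $\psi(\lambda h_\theta)\le e^{A\ell\beta}$. Hence
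$$\frac1\lambda\int\psi(\lambda h_\theta)\,d\nu\le A\ell p^{0.001}+\frac{p^{0.01-A\beta}}{A\ell}\longrightarrow0.$$
So $\mathcal D_\lambda(\theta)\to0$, and Lemma 2(a) gives $I(p,\epsilon)\ge A\epsilon p\ell/2$ for small $p$. Since $A$ is arbitrary, (13) follows.

**Proof of (b).** We use the familiar fact that points near the center of a high-dimensional Gaussian law are near neighbors of most queries. Let $X=(X^1,X^2,\dots)$ have independent blocks
$$X^j\sim N(0,\sigma_j^2d_j^{-1}\mathrm{Id})\ \text{ in }\mathbb R^{d_j},\qquad\sigma_j=100^{-j}.$$
We choose the dimensions inductively.

Suppose that $d_1,\dots,d_{j-1}$ are fixed. Write $\sigma=\sigma_j$ and $x=(x^-,x^j,x^+)$, where $x^-$ and $x^+$ collect the earlier and the later blocks. Whatever the later dimensions are, Markov's inequality gives $\mathbb P(|X^+|\le\sigma/25)\ge0.9$. Choose $\beta\in(0,1]$ such that
$$\mathbb P(|X^--x^-|\le\sigma/25)\ge\beta$$
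for a set of $x^-$ of probability at least $0.9$.

Call $x$ *typical* if $x^-$ belongs to this set, $0.99\sigma\le|x^j|\le1.01\sigma$, and $|x^+|\le\sigma/25$. For large $d_j$, the typical points have measure at least $1/2$.

Let $x$ be typical. Then $|x^j-X^j|\le1.2\sigma$ forces $|X^j|^2<0.9\sigma^2$ or $\langle x^j,X^j\rangle>0.2\sigma^2$. Hence $\mu(B_{x,1.2\sigma})\le2e^{-cd_j}$ for an absolute constant $c>0$. For a large $n$, chosen below, put
$$q=k_n/(2n)\le\beta,\qquad d_j=\lceil c^{-1}\log(2/q)\rceil.$$
By (5), $V_{x,q}$ contains $B_{x,1.2\sigma}\times[0,1]$.

Let $U=\{y:|y^j|\le\sigma/25,\ |y^+|\le\sigma/25\}$. Bounding each coordinate of $y^j$ separately shows that $\mu(U)\ge e^{-Cd_j}$ for an absolute constant $C$. If $y\in U$ and $|y^--x^-|\le\sigma/25$, then $|x-y|\le1.17\sigma$. By independence of the blocks, $f=q\mathbb 1_U/(\beta\mu(U))$ therefore satisfies $T_qf(x)\ge1$ at every typical $x$. Since $\varphi(f)\le f\log(1+f)$,
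$$m_n(1/2)\le\frac{nq}\beta\log(1+e^{Cd_j})\le\frac{C'}\beta\,k\log\frac nk,$$
where $C'$ is absolute.

The number $\beta$ was fixed before $n$. So we can take $n=n_j>n_{j-1}$ large enough that $2m_n(1/2)+\log4\le A_nk\log(n/k)$. This fixes $d_j$. Theorem 4(b), with $t=1$ and $\epsilon=1/2$, gives the conclusion along $(n_j)$. □

### 2.4. Exponential consistency of the classifier

Call the classifier *exponentially consistent* if, for every $\epsilon>0$, there is $c>0$ with $\mathbb P(L_n-L^*>\epsilon)\le e^{-cn}$ for all large $n$. This is the form of the conclusion of [8, Theorem 11.1].

**Theorem 10.** *For a tie-free $\mu$, the following are equivalent.*

(i) *The $k$-NN classifier is exponentially consistent for every $\eta$ and every sequence satisfying (1).*

(ii) *It is exponentially consistent for every $\eta$ when $k=\lceil\sqrt n\rceil$.*

(iii) *As $p\to0$, $T_pf\to f$ in $\mu$-measure for every $f\ge0$ on $\mathscr F$ with $\int f\log(1+f)\,d\mu<\infty$.*

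By the argument of Lemma 1(a), condition (iii) holds whenever the differentiation theorem holds almost everywhere for integrable functions. This includes the spaces of $\sigma$-finite dimension treated in [12].

**Proof.** Averaging $f$ over the mark leaves $T_pf$ unchanged and does not increase $\int\varphi(f)\,d\nu$. So the infimum defining $I$ may be taken over functions on $\mathscr F$. The integrability condition in (iii) is equivalent to $\int\varphi(f)\,d\mu<\infty$. Both nontrivial implications pass through the property
$$\liminf_{p\to0}I(p,\epsilon)>0\quad\text{for every }\epsilon\in(0,1].\tag{15}$$

(iii) ⇒ (i). Condition (4) holds for every $\eta$ by bounded convergence. By (9), it is enough to prove (15). If (15) fails, there are $p_j\to0$ and $f_j\ge0$, for $j\ge1$, with
$$\int\min(T_{p_j}f_j,1)\,d\mu\ge\epsilon,\qquad\int\varphi(f_j)\,d\mu\le2^{-j}\varphi(\epsilon/2).$$
The function $f=\sup_jf_j$ satisfies $\int\varphi(f)\,d\mu\le\varphi(\epsilon/2)$, and therefore $\int f\,d\mu\le\epsilon/2$. Then (iii) gives the contradiction
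$$\epsilon\le\lim_j\int\min(T_{p_j}f,1)\,d\mu=\int\min(f,1)\,d\mu\le\epsilon/2.$$

(i) ⇒ (ii) is immediate.

(ii) ⇒ (iii). Let $0<\epsilon\le1/2$ and $q_n=(1-\epsilon)\lceil\sqrt n\rceil/n$. Theorem 4(b) and (ii) give $\liminf_nI(q_n,\epsilon)>0$. For every small $p$, some $q_n$ lies in $[p,2p]$. Then $T_{q_n}f\ge T_pf/2$ for $f\ge0$, so $I(p,2\epsilon)\ge I(q_n,\epsilon)$. This proves (15).

Next take $\eta=(1/2+\delta)\mathbb 1_A$, where $A$ is a Borel set and $0<\delta<1/2$. Consistency and (2) give $\mathbb E\mu\{x\in A:\eta_n(x)\le1/2\}\to0$. By (7),
$$\mu\{x\in A:(1/2+\delta)\,T_{k/n}\mathbb 1_A(x)<1/2-\delta\}\to0.$$
Since $\delta$ is arbitrary, $T_{k/n}\mathbb 1_A\to1$ in measure on $A$. Applying the same argument to $A^c$ and using (8), we get $T_p\mathbb 1_A\to\mathbb 1_A$ in measure. Uniform approximation extends this to all bounded measurable functions.

Finally, let $\int\varphi(f)\,d\mu<\infty$, and write $f=\min(f,N)+(f-N)_+$. For large $N$, the integral of $\varphi((f-N)_+)$ is smaller than the lower limit in (15). Hence $\int\min(T_p(f-N)_+,1)\,d\mu<\epsilon$ for all small $p$. Since $\epsilon$ is arbitrary and $(f-N)_+\to0$ in $L^1(\mu)$, the bounded case gives (iii). □

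**Conclusion.** In the strong consistency theorems of [4] and [16], the condition $k/\log n\to\infty$ can be replaced by (12), and the exponent $k$ by $m_n(\epsilon)$. For a tie-free feature law, (12) is exactly the condition under which the rule is strongly consistent for all regression functions satisfying (4). It follows from (1) alone for Gaussian data and for the curves of Corollary 6(b). Two questions remain open. Theorem 4 identifies the order of the exponent but not the best constants, and the necessity of (12) is proved only in the absence of ties.
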